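\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\din}{\delta_{\mathrm{in}}}
\newcommand{\dout}{\delta_{\mathrm{out}}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\begin{document}

\title{A Short Convergence Proof for\\ Byzantine-Resilient Decentralized SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits decentralized stochastic gradient descent (SGD) in a network where some workers send arbitrary messages. Wu, Chen and Ling bounded its learning error in terms of the contraction constant and the virtual mixing matrix of the aggregation rules. We give a short proof of their convergence theorem, with smaller constants and a wider range of step sizes. The proof measures every honest message from the point that one exact gradient step would reach, and bounds the deviations by the triangle inequality. It uses no auxiliary lemma. Their consensus theorem follows from the same two estimates in a few lines. We also give a short proof of their guarantee for the iterative outlier scissor (IOS) rule, with a four times smaller contraction constant.
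\end{abstract}

\begin{IEEEkeywords}
Byzantine resilience, decentralized SGD, consensus, robust aggregation.
\end{IEEEkeywords}

\section{Introduction}

Decentralized SGD lets workers train a common model without a server: each worker takes a stochastic gradient step on its own data and averages the result with those of its neighbors \cite{nedic,lian}. A single \emph{Byzantine} neighbor can move such an average anywhere, so averaging has to give way to a robust aggregation rule. These rules are nonlinear and need not preserve the mean of the honest models. The main theorem of Wu, Chen and Ling \cite[Theorem~1]{wu} bounds the resulting learning error for smooth non-convex costs. Two companion theorems bound the disagreement among honest workers and analyze a concrete rule, IOS. Our purpose is to prove the main theorem more simply, and to do the same for its companions. We first recall the related work.

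\textbf{Analyses of Byzantine-resilient decentralized SGD.}
The proof in \cite{wu} splits the error of the average model into three terms. Two of them are controlled by a separate lemma on the disagreement after the local step \cite[Lemma~2]{wu}, which is proved by a further splitting into six terms. The consensus proof then tunes two parameters in Young's inequality. Other works treat different algorithms or hypotheses. The work of \cite{he} analyzes clipped gossip. The work of \cite{farhadkhani} describes aggregation by how much it shrinks the disagreement and how far it moves the mean, and \cite{gaucher} verifies this description on sparse graphs with near-optimal breakdown points. We use the same two quantities. The convergence bounds built on that description require the disagreement to shrink strictly, which the main theorem of \cite{wu} does not. Within the framework of \cite{wu}, \cite{ye} considers strongly convex costs with privacy noise, and \cite{peng26} considers exact gradients.

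\textbf{Perturbed gradient methods.}
Comparing an algorithm with an idealized iterate is a standard device \cite{mania}, applied to robust SGD with a server in \cite{otsuka}. Our descent inequality is the familiar one for biased SGD \cite{ajalloeian}, in the form used in \cite{wu}, where the bias may depend on the noise. Bounding the disagreement without squaring it is classical in deterministic decentralized optimization \cite{nedic,yuan}.

\textbf{Analyses of iterative filtering.}
IOS is a weighted variant of FABA \cite{xia}. Its analysis in \cite{wu} distinguishes two cases by the distance between the honest and Byzantine centroids, and uses a lemma on partial averages; see also \cite{ye,wang}. For FABA, \cite[Lemma~16]{peng24} obtains the contraction constant $2\mu/(1-3\mu)$, where $\mu$ is the fraction of faulty workers, by examining the last removal of an honest worker. We borrow the idea of examining a single such removal.

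This paper makes the following contributions.
\begin{itemize}
\item[\bf C1)] We prove the convergence theorem of \cite{wu} without estimating the disagreement after the local step. Centering the messages at an exact gradient step, instead of at their random mean, replaces that lemma by a one-line identity.
\item[\bf C2)] We derive the consensus theorem from the same identity through one linear recursion, with no parameter to tune. The bound improves by a factor of the spectral margin $\omega$.
\item[\bf C3)] We analyze IOS through one monotone quantity, the radius of the trusted set. This removes the two centroids and the lemma on partial averages.
\end{itemize}

\section{Byzantine-Resilient Decentralized SGD}

The workers are the vertices of an undirected graph. They form an honest set $\N=\{1,\dots,N\}$ and a Byzantine set $\B$. Worker $n$ has honest neighbors $\N_n$ and Byzantine neighbors $\B_n$, and is not its own neighbor. The honest workers seek to minimize, over $x\in\R^D$,
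\[
f(x):=\frac1N\sum_{n\in\N}f_n(x),\qquad f_n(x):=\E_{\xi_n}[f_n(x;\xi_n)].
\]
They start from a common point $x_n^0=x^0$. With a step size $\alpha>0$ and aggregation rules $\A_n$, they compute
\begin{align}
x_n^{k+1/2}&=x_n^k-\alpha\nabla f_n(x_n^k;\xi_n^k),\label{eq:local}\\
x_n^{k+1}&=\A_n\big(x_n^{k+1/2},\{\tilde x_{m,n}^{k+1/2}\}_{m\in\N_n\cup\B_n}\big).\label{eq:agg}
\end{align}
An honest neighbor $m$ sends $\tilde x_{m,n}^{k+1/2}=x_m^{k+1/2}$. A Byzantine message is arbitrary and may depend on everything that has happened so far, including the samples of time $k$. The average model and the disagreement measure are
\[
\bar x^k:=\frac1N\sum_{n\in\N}x_n^k,\qquad
H^k:=\frac1N\sum_{n\in\N}\|x_n^k-\bar x^k\|^2 .
\]
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\one\in\R^N$ is the all-one vector.

\section{Robust Aggregation Rules}

Both notions in this section are due to \cite{wu}.

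\subsection{Virtual Mixing Matrix and Contraction Constant}

\begin{Definition}\label{def:rho}
Let $W=(w_{nm})\in\R^{N\times N}$ be row stochastic, with $w_{nm}=0$ for $m\notin\N_n\cup\{n\}$. The rules $\{\A_n\}$ have virtual mixing matrix $W$ and contraction constant $\rho\ge0$ if, for all $n\in\N$, all honest inputs $\tilde x_{m,n}=x_m$ and all Byzantine inputs,
\begin{equation}\label{eq:rho}
\|\A_n(x_n,\{\tilde x_{m,n}\})-\hat x_n\|
\le\rho\max_{m\in\N_n\cup\{n\}}\|x_m-\hat x_n\|,
\end{equation}
where $\hat x_n:=\sum_{m\in\N}w_{nm}x_m$.
\end{Definition}

The columns of $W$ need not sum to one. We set
\[
\chi^2:=\frac1N\|W^\top\one-\one\|^2,\qquad \theta:=\rho^2N+\chi^2 .
\]

\subsection{Iterative Outlier Scissor}

IOS uses a symmetric, doubly stochastic matrix $W'=(w'_{nm})$ indexed by $\N\cup\B$ and supported on the edges and the diagonal. Worker $n$ chooses an integer $0\le q_n\le|\N_n\cup\B_n|$ and initially trusts $\U_0=\N_n\cup\B_n\cup\{n\}$. Let $u_m$ be its input from worker $m$, with $u_n=x_n$, and let
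\[
a_i:=\frac{\sum_{m\in\U_i}w'_{nm}u_m}{\sum_{m\in\U_i}w'_{nm}} .
\]
For $i=0,\dots,q_n-1$, it obtains $\U_{i+1}$ by removing from $\U_i$ a worker $m\ne n$ that maximizes $\|u_m-a_i\|$ over $\U_i\setminus\{n\}$. Ties are broken arbitrarily. The output is $a_{q_n}$.

\section{Convergence and Asymptotic Learning Error}

We work under the assumptions of \cite{wu}.

\begin{Assumption}[Lower boundedness]\label{as:low}
$f(x)\ge f^*$ for all $x$.
\end{Assumption}

\begin{Assumption}[Smoothness]\label{as:smooth}
Every $\nabla f_n(\cdot\,;\xi_n)$ is $L$-Lipschitz. Hence so are $\nabla f_n=\E_{\xi_n}\nabla f_n(\cdot\,;\xi_n)$ and $\nabla f$.
\end{Assumption}

\begin{Assumption}[Inner variation]
For all $n\in\N$ and $x$, $\E_{\xi_n}\|\nabla f_n(x;\xi_n)-\nabla f_n(x)\|^2\le\din^2$.
\end{Assumption}

\begin{Assumption}[Outer variation]
For all $n\in\N$ and $x$, $\|\nabla f_n(x)-\nabla f(x)\|^2\le\dout^2$.
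\end{Assumption}

\begin{Assumption}[Independent sampling]\label{as:ind}
The samples $\xi_n^k$, $n\in\N$, are distributed as $\xi_n$, and are independent of one another and of the history before time $k$.
\end{Assumption}

Write $\delta^2:=\din^2+\dout^2$ and $F:=f(x^0)-f^*$.

\begin{Theorem}[Convergence]\label{thm:conv}
Let the rules in \eqref{eq:agg} satisfy \eqref{eq:rho}, let Assumptions \ref{as:low}--\ref{as:ind} hold, and let $\alpha\le\frac1{2L}$. For every $K\ge1$,
\begin{multline}\label{eq:main}
\frac1K\sum_{k=1}^K\E\|\nabla f(\bar x^k)\|^2
\le\frac{2F}{\alpha K}+\frac{2\alpha L\din^2}{N}\\
+\frac{34\theta+3\alpha^2L^2}{\alpha^2K}\sum_{k=1}^K\E H^k+15\theta\delta^2 .
\end{multline}
If moreover $\alpha=\eta\sqrt{N/(\din^2K)}$ for a constant $\eta>0$, the right-hand side equals
\begin{multline}\label{eq:rate}
2\Big(\frac F\eta+\eta L\Big)\sqrt{\frac{\din^2}{NK}}
+\frac{3L^2}{K}\sum_{k=1}^K\E H^k\\
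+\theta\Big(\frac{34\din^2}{\eta^2N}\sum_{k=1}^K\E H^k+15\delta^2\Big).
\end{multline}
\end{Theorem}

Section \ref{sec:proof} contains the proof. No bound on $\rho$ and no connectivity of the network are required.

\begin{Remark}
Theorem 1 of \cite{wu} is \eqref{eq:main} with $36$ and $96$ in place of $34$ and $15$, for $\alpha\le1/(2\sqrt3L)$. Its second assertion is \eqref{eq:rate} in order notation. The step size written there as $O(\sqrt{N/(\din^2K)})$ is understood to have exactly this order, since $1/\alpha$ enters the bound.
\end{Remark}

To bound the disagreement that remains in \eqref{eq:main}, the matrix $W$ has to mix. Let $P:=I-\frac1N\one\one^\top$.

\begin{Assumption}[Connectivity]\label{as:conn}
$\lambda:=1-\|PW\|^2>0$.
\end{Assumption}

\begin{Theorem}[Consensus]\label{thm:cons}
Let Assumptions \ref{as:smooth}--\ref{as:conn} hold, and let the rules satisfy \eqref{eq:rho} with $\rho<\rho^*:=\lambda/(8\sqrt N)$. Put $\omega:=\lambda-8\rho\sqrt N\in(0,1]$. If $\alpha\le\frac{\omega}{5L}$, then for every $k$,
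\begin{equation}\label{eq:cons}
\E H^k\le\alpha^2\Delta\delta^2,\qquad \Delta:=\frac{12(1-\omega)}{\omega^2}.
\end{equation}
In particular, if also $\alpha=\eta\sqrt{N/(\din^2K)}$, then $\sum_{k=1}^K\E H^k\le\eta^2\Delta N\delta^2/\din^2$.
\end{Theorem}

Appendix \ref{app:cons} contains the proof.

\begin{Remark}
Theorem 2 of \cite{wu} has $\omega^3$ in place of $\omega^2$ in \eqref{eq:cons}. Its step size is at most
$\frac{\omega}{3L}\sqrt{\frac{2-\omega}{6-2\omega}}\le\frac{\omega}{3\sqrt3L}<\frac{\omega}{5L}$,
so it follows from Theorem \ref{thm:cons}.
\end{Remark}

Inserting Theorem \ref{thm:cons} into \eqref{eq:rate} bounds the asymptotic learning error. The case $\chi=0$ gives \cite[Corollary~1]{wu}.

\begin{Corollary}\label{cor}
Let Assumptions \ref{as:low}--\ref{as:conn} and \eqref{eq:rho} hold with $\rho<\rho^*$. If the run of length $K$ uses $\alpha=\eta\sqrt{N/(\din^2K)}$, then
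\[
\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\E\|\nabla f(\bar x^k)\|^2
\le(15+34\Delta)\,\theta\delta^2 .
\]
\end{Corollary}

\section{Contraction Constant of IOS}

The next theorem shows when these results apply to IOS. Let $\tau_n$ be the sum of the $q_n$ largest weights $w'_{nm}$ with $m\in\N_n\cup\B_n$.

\begin{Theorem}[IOS]\label{thm:ios}
Suppose that $q_n\ge|\B_n|$ and $\tau_n<\frac13$ for all $n\in\N$. Then IOS satisfies \eqref{eq:rho} with the doubly stochastic matrix
\begin{equation}\label{eq:W}
w_{nm}=\begin{cases}
w'_{nn}+\sum_{j\in\B_n}w'_{nj},&m=n,\\
w'_{nm},&m\ne n,
\end{cases}
\end{equation}
and the contraction constant
\[
\rho=\max_{n\in\N}\frac{3\tau_n}{1-3\tau_n}.
\]
In particular, $\rho<\rho^*$ if $\tau_n<\rho^*/(3+3\rho^*)$ for all $n\in\N$.
\end{Theorem}

Appendix \ref{app:ios} contains the proof. Theorem 3 of \cite{wu} has the same hypotheses and the same $W$, with $12\tau_n$ in the numerator and the threshold $\rho^*/(12+3\rho^*)$.

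\section{Proof of Theorem \ref{thm:conv}}\label{sec:proof}

For a family $y=(y_n)_{n\in\N}$ of random vectors, let $\bar y$ be its average, let $(Wy)_n:=\sum_m w_{nm}y_m$, and define the $L^2$ norm
\[
\rms{y}:=\Big(\frac1N\sum_{n\in\N}\E\|y_n\|^2\Big)^{1/2}.
\]
A single vector counts as a constant family, so $\rms{\bar y}\le\rms{y}$. Put $h_k:=\rms{x^k-\bar x^k}=\sqrt{\E H^k}$. Fix $k$, and let
\[
g:=\nabla f(\bar x^k),\qquad z:=\bar x^k-\alpha g .
\]
We measure all honest messages from $z$.

\smallskip
\noindent\textbf{Local step.}
Define $d_n$ and $v_n$ by
\begin{gather*}
d_n:=\nabla f_n(x_n^k)-\nabla f_n(\bar x^k),\\
\nabla f_n(x_n^k;\xi_n^k)=g+d_n+v_n .
\end{gather*}
Smoothness gives $\rms{d}\le Lh_k$. Given the history, the $v_n$ are independent with variances at most $\din^2$, and their means $\nabla f_n(\bar x^k)-g$ sum to zero and have norms at most $\dout$. Hence
\begin{equation}\label{eq:noise}
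\rms{v}\le\delta,\qquad \E\langle g,\bar v\rangle=0,\qquad \E\|\bar v\|^2\le\din^2/N .
\end{equation}
By \eqref{eq:local}, the deviation $r_n:=x_n^{k+1/2}-z$ is
\[
r_n=(x_n^k-\bar x^k)-\alpha d_n-\alpha v_n .
\]
Thus $\bar r=-\alpha(\bar d+\bar v)$, and the triangle inequality gives
\begin{equation}\label{eq:r}
\rms{r}\le(1+\alpha L)h_k+\alpha\delta .
\end{equation}

\noindent\textbf{Aggregation.}
The ball with center $z$ and radius $(\sum_m\|r_m\|^2)^{1/2}$ contains all honest messages, and so also their convex combinations. The maximum in \eqref{eq:rho} is therefore at most twice this radius. Since the rows of $W$ sum to one,
\begin{equation}\label{eq:e}
x^{k+1}=z+Wr+e,\qquad \rms{e}\le2\rho\sqrt N\,\rms{r}.
\end{equation}
(By induction, \eqref{eq:r} and \eqref{eq:e} also show that the iterates are square integrable, so all our expectations are finite.)

Let $c:=W^\top\one-\one$. The average of $Wr$ is $\bar r+s$, where $s:=\frac1N\sum_mc_mr_m$ satisfies $\rms{s}\le\chi\rms{r}$ by the Cauchy--Schwarz inequality. Averaging \eqref{eq:e} thus yields
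\begin{equation}\label{eq:mean}
\bar x^{k+1}=\bar x^k-\alpha(g+b+\bar v),\qquad b:=\bar d-\frac{\bar e+s}{\alpha}.
\end{equation}
From \eqref{eq:r}, $2\rho\sqrt N+\chi\le\sqrt{5\theta}$ and $\alpha L\le\frac12$, we get
\begin{align}
\E\|b\|^2&\le\Big(Lh_k+\sqrt{5\theta}\,\frac{3h_k}{2\alpha}+\sqrt{5\theta}\,\delta\Big)^2\notag\\
&\le\Big(3L^2+\frac{34\theta}{\alpha^2}\Big)\E H^k+15\theta\delta^2 .\label{eq:b}
\end{align}

\noindent\textbf{Descent.}
Apply the smoothness of $f$ to \eqref{eq:mean}, and use $\|g+b+\bar v\|^2\le2\|g+b\|^2+2\|\bar v\|^2$ and $\alpha L\le\frac12$:
\begin{align*}
&f(\bar x^{k+1})-f(\bar x^k)\\
&\quad\le-\alpha\langle g,g+b+\bar v\rangle+\tfrac\alpha2\|g+b\|^2+\alpha^2L\|\bar v\|^2\\
&\quad=-\tfrac\alpha2\|g\|^2+\tfrac\alpha2\|b\|^2-\alpha\langle g,\bar v\rangle+\alpha^2L\|\bar v\|^2 .
\end{align*}
This holds for every realization, so $b$ may depend on $\bar v$. Taking expectations with \eqref{eq:noise},
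\begin{multline}\label{eq:descent}
\E\|\nabla f(\bar x^k)\|^2\le\frac2\alpha\E[f(\bar x^k)-f(\bar x^{k+1})]\\
+\frac{2\alpha L\din^2}{N}+\E\|b\|^2 .
\end{multline}
At the last time $K$, the inequalities $f^*\le f(x-\alpha\nabla f(x))\le f(x)-\frac\alpha2\|\nabla f(x)\|^2$ give
\[
\E\|\nabla f(\bar x^K)\|^2\le\frac2\alpha\E[f(\bar x^K)-f^*].
\]
Add this to \eqref{eq:descent} for $k=0,\dots,K-1$, and insert \eqref{eq:b}. The function values telescope to $2F/\alpha$. Dropping the term $k=0$ on the left, using $H^0=0\le H^K$ on the right, and dividing by $K$ gives \eqref{eq:main}. Substituting the step size gives \eqref{eq:rate}.\hfill$\square$

\section{Conclusions}

Once the honest messages are measured from an exact gradient step, an iteration is described by the two estimates \eqref{eq:r} and \eqref{eq:e}. Averaging \eqref{eq:e} proves convergence, and subtracting its average proves consensus. The convex-hull bound on $e$, the Cauchy--Schwarz bound on $s$ and the descent inequality all have counterparts in \cite{wu}. The saving comes from the choice of center and from working with norms before squaring them. For IOS, it comes from the fact that the radius of the trusted set never grows.

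\appendices

\section{Proof of Theorem \ref{thm:cons}}\label{app:cons}

\begin{proof}
The estimates \eqref{eq:r} and \eqref{eq:e} do not use Assumption \ref{as:low}. Applying the orthogonal projection $P$ to \eqref{eq:e} gives $x^{k+1}-\bar x^{k+1}=PWr+Pe$. Therefore
\[
h_{k+1}\le\big(\sqrt{1-\lambda}+2\rho\sqrt N\big)\rms{r}\le\sqrt{1-\omega}\,\rms{r},
\]
because $(\sqrt{1-\lambda}+2t)^2\le1-\lambda+8t$ for $t=\rho\sqrt N\le1$. Moreover,
\[
\sqrt{1-\omega}\,(1+\alpha L)\le\Big(1-\frac\omega2\Big)\Big(1+\frac\omega5\Big)\le1-\frac{3\omega}{10}.
\]
With \eqref{eq:r}, we obtain
\[
h_{k+1}\le\Big(1-\frac{3\omega}{10}\Big)h_k+\sqrt{1-\omega}\,\alpha\delta .
\]
Since $h_0=0$, induction gives $h_k\le\frac{10}{3\omega}\sqrt{1-\omega}\,\alpha\delta$. Squaring proves \eqref{eq:cons}, as $100/9<12$.
\end{proof}

\section{Proof of Theorem \ref{thm:ios}}\label{app:ios}

\begin{proof}
The matrix \eqref{eq:W} is symmetric and row stochastic, hence doubly stochastic. Fix $n$ and write $\tau:=\tau_n$. IOS commutes with translations, so we may assume $\hat x_n=0$. Define
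\[
R:=\max_{m\in\N_n\cup\{n\}}\|u_m\|,\qquad M_i:=\max_{m\in\U_i}\|u_m\|.
\]
We must show that $\|a_{q_n}\|\le3\tau R/(1-3\tau)$.

\smallskip
\noindent\textbf{The radius bounds the average.}
Subtracting $\hat x_n=0$, with the weights \eqref{eq:W}, gives
\[
\sum_{m\in\U_i}w'_{nm}u_m
=\sum_{m\in\U_i\cap\B_n}w'_{nm}u_m
-\sum_{m\in\B_n}w'_{nm}u_n
-\sum_{m\in\N_n\setminus\U_i}w'_{nm}u_m .
\]
Each sum on the right runs over at most $q_n$ neighbors, so its total weight is at most $\tau$. Likewise, the removed workers have weight at most $\tau$, so $\U_i$ has weight at least $1-\tau$. Hence
\begin{equation}\label{eq:avg}
\|a_i\|\le\tau\,\frac{M_i+2R}{1-\tau}\qquad\text{for every } i\le q_n.
\end{equation}

\noindent\textbf{At some step, the average bounds the radius.}
We claim that
\begin{equation}\label{eq:rad}
M_i\le R+2\|a_i\|\qquad\text{for some } i\le q_n.
\end{equation}
If step $i$ removes an honest neighbor, then $\|u_m-a_i\|\le R+\|a_i\|$ for all $m\in\U_i\setminus\{n\}$. Together with $\|u_n\|\le R$, this gives \eqref{eq:rad}. If no step does, then the $q_n\ge|\B_n|$ removals eliminate every Byzantine neighbor, and $M_{q_n}\le R$.

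For an index $i$ satisfying \eqref{eq:rad}, inequality \eqref{eq:avg} gives $M_i+2R\le3R+2\tau(M_i+2R)/(1-\tau)$, that is,
\[
\frac{M_i+2R}{1-\tau}\le\frac{3R}{1-3\tau}.
\]
The trusted sets shrink, so $M_{q_n}\le M_i$. Applying \eqref{eq:avg} at the index $q_n$ gives $\|a_{q_n}\|\le3\tau R/(1-3\tau)$.
\end{proof}

\end{document}
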